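\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{center}
{\large\bf Critical Batch Size $n^{2/3}$ and Tight Step Counts for Stochastic Gradient Descent using Armijo Line Search on Single-Index Models}
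\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{14cm}
{\bf Abstract:}
The known relationship between the batch size $b$ and the number of steps $K$ of stochastic gradient descent (SGD) with an Armijo line search comes from an upper bound, and it has the same form as for a constant learning rate. We determine the order of the actual number of steps on a standard nonconvex problem without interpolation: training a neuron on Gaussian single-index data of dimension $d\to\infty$ and information exponent $p\ge3$. First, the line search can solve this problem with $N=Kb=O(d)$ stochastic gradients, whereas every learning rate chosen before the batch is drawn needs $d^{p-1-o(1)}$. Next, we prove matching upper and lower bounds in $b$ when the accepted step is optimally damped and an explicit sign condition holds. With the usual warm start $\gamma^{b/n}\alpha_{k-1}$, the order of $N/d$ is $(b^2+n^2/b)^{(p-2)/(p-1)}$, apart from a logarithm that we also determine. Hence there is a critical batch size of order $n^{2/3}$. Below it the speed-up from batching is superlinear. Above it the number of steps stops decreasing, and for $p\ge5$ it increases. Finally, a search initialized on an independent batch takes order $d\,b^{-1/(p-1)}$ steps, which no learning-rate rule can improve, even one that knows the solution.
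\end{minipage}
\end{center}

\section{Introduction}
\subsection{Background}
The stochastic Armijo line search \cite{vas19} chooses the learning rate of SGD by backtracking on the same mini-batch that supplies the gradient. In practice the search at step $k$ starts from $\gamma^{b/n}\alpha_{k-1}$, where $b$ is the batch size, $n$ is the epoch length, and $\gamma>1$. If $K$ steps are needed to reach a given accuracy, the \emph{stochastic first-order oracle (SFO) complexity} is $N=Kb$. A batch size minimizing $N$ is called \emph{critical}; see \cite{shallue} for the underlying experiments.

Tsukada and Iiduka \cite{ti} studied these quantities for nonconvex losses without interpolation. For a maximum learning rate below $2/L$, where $L$ is a smoothness constant, they bounded the expected squared gradient norm by $C_1/K+C_2/b$. Setting this bound equal to $\epsilon^2$ gives
\begin{align}\label{old}
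K(b)=\frac{C_1b}{\epsilon^2b-C_2},\qquad b^\star=\frac{2C_2}{\epsilon^2}.
\end{align}
In their experiments the line search had a lower SFO complexity than tuned competitors, with its advantage concentrated at small batch sizes. Further guarantees for stochastic line searches appear in \cite{galli,vb25,wsx,zsg}. In particular, \cite{vb25} obtains speed-ups from adaptation to local smoothness.

\subsection{Motivation}
A constant learning rate also leads to \eqref{old}, with different constants, and the warm start does not enter the formula at all. Moreover, an upper bound cannot show that a poorly chosen batch size really costs more. Three questions behind \cite{ti} therefore remain. Can the line search beat every learning-rate schedule? How does the true number of steps depend on $b$? Does the true SFO complexity have an interior minimum?

These questions require matching bounds on one fixed problem. We use the Gaussian single-index model, a standard test case for nonconvex training \cite{bgj}. Its difficulty is measured by the \emph{information exponent} $p$, the order to which the loss is flat at a random initial point. For $p\ge3$, constant-rate SGD needs about $d^{p-1}$ samples \cite{bgj}. Over a wide range of batch sizes, batching divides its number of steps by $b$ \cite{arn}.

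\subsection{Contribution}
The accepted learning rate is correlated with the gradient that it multiplies. Convergence analyses treat this correlation as an error, and it is known to cause bias \cite{vas22}. In our problem it is what moves SGD off the initial plateau. If the suitably normalized covariance has size $\varpi$, we show that
\begin{align}\label{master}
N\asymp d\,\varpi^{-2\kappa},\qquad\text{where }\kappa:=\frac{p-2}{p-1}.
\end{align}
The main work is to determine $\varpi$. Table \ref{tab} summarizes the outcome.

\begin{table}[ht]
\caption{SFO complexity $N=Kb$ for Problem \ref{prob}, where $\Lambda:=\log(e+n/b^{3/2})$. The Armijo rows hold as $d\to\infty$ under the hypotheses of Theorem \ref{thm:steps}.}\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Learning rate & Covariance $\varpi$ & SFO complexity $N$ & Critical batch\\
\midrule
Chosen before the batch & $0$ & $\ge d^{p-1-o(1)}$ & \\
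Arbitrary & & $\gtrsim d\,b^{\kappa}$ & \\
\midrule
Armijo, warm start, $b\le n^{2/3}$ & $\sqrt{b\Lambda}/n$ & $\asymp d\,(n^2/(b\Lambda))^{\kappa}$ & $\asymp n^{2/3}$\\
Armijo, warm start, $b\ge n^{2/3}$ & $1/b$ & $\asymp d\,b^{2\kappa}$ & \\
Armijo, pilot start & $1/\sqrt b$ & $\asymp d\,b^{\kappa}$ & $\asymp1$\\
Armijo, reset & $O(b^{-r})$ for all $r$ & $\gtrsim d\,b^{r}$ for all $r$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Separation from all learning-rate schedules}
Any learning rate chosen before the current batch is drawn needs $N\ge d^{p-1-o(1)}$, whatever its size and whatever the batch size (Theorem \ref{thm:lower}). For a suitable output bias, the undamped Armijo method with $b=1$ needs only $O(d)$ (Theorem \ref{thm:one}).

\subsubsection{Steps needed for $\epsilon$--approximation}
For the warm start and for a pilot start, we determine the number of steps up to constant factors (Theorem \ref{thm:steps}). Neither obeys \eqref{old}. The pilot start is optimal among all learning-rate rules, including exact line search on the population loss.

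\subsubsection{Critical batch size}
The warm start has a critical batch size of order $n^{2/3}$ (Theorem \ref{thm:crit}). The reason is as follows. The largest acceptable step varies between batches by a relative amount $b^{-1/2}$, and only a trial value inside this window makes the accepted step depend on the batch. The trial value grows by a relative amount $b/n$ per step. When $b/n\ll b^{-1/2}$, the search backtracks too rarely. When $b/n\gg b^{-1/2}$, it usually jumps over the window. The two scales meet at $b=n^{2/3}$.

\subsubsection{Relation to earlier work and scope}
Nonlinear transformations of the label are known to bypass the information exponent \cite{dam}. They have been produced by reusing a batch for several gradients \cite{dandi,lee}, by changing the loss \cite{joshi}, and by alternating between layers \cite{tsi}. Theorem \ref{thm:one} applies this idea, with the transformation supplied by the line search. The comparison of drift and noise behind \eqref{master} follows \cite{bgj}, and lower bounds for small constant rates are in \cite{bgj,bs}. We are not aware of earlier two-sided batch-size laws for a stochastic line search on such problems.

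Our results concern one family of problems, with a fixed output bias. Samples are fresh at every step, so $n$ is only the parameter of the warm start. The batch-size laws take $d\to\infty$ with $b$ and $n$ fixed. We do not claim that $n^{2/3}$ predicts the values measured for deep networks.

\section{Mathematical Preliminaries}
\subsection{Definitions}
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\He_j$ for the monic Hermite polynomials, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The letters $a,C$ denote positive constants that may change from line to line. They never depend on $d$, $b$, or $n$. We write $U\asymp V$ if $aV\le U\le CV$. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$.

\subsection{Assumptions and problem}
Let $\bt^\star\in\mathbb{R}^d$ be a unit vector, let $\bx$ be standard Gaussian, and put $u:=\langle\bt^\star,\bx\rangle$. Given an activation $\psi$ and a fixed output bias $\beta\in\mathbb{R}$, define
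\[
\ell(z,y):=\tfrac12(\psi(z)+\beta-y)^2,\qquad q=q(z,y):=-\partial_z\ell(z,y)=(y-\beta-\psi(z))\psi'(z).
\]

\begin{prob}\label{prob}
Minimize $f(\bt):=\E\,\ell(\langle\bt,\bx\rangle/\|\bt\|,y)$ over unit vectors $\bt\in\mathbb{R}^d$.
\end{prob}

The following assumptions hold throughout.

\begin{assumption}\label{as:1}
\text{}
\begin{enumerate}
\item[(A1)] $\psi$ is odd and real analytic, $\psi'>0$, and $\psi(z)\to1$, $z\psi'(z)\to0$, $\psi''(z)\to0$ as $z\to\infty$. An example is $\tanh$.
\item[(A2)] The label $y$ depends on $\bx$ only through $u$. The law of $(u,y)$ does not depend on $d$, and $y$ has finite moments of all orders.
\item[(A3)] The function
\[
F(m):=-\sum_{j\ge1}\frac{\E[\psi(u)\He_j(u)]\,\E[y\He_j(u)]}{j!}\,m^j
\]
satisfies $F'<0$ on $(0,1)$, and its first nonzero term has degree $p\ge3$.
\end{enumerate}
\end{assumption}

By Mehler's formula, $f(\bt)=F(m)+\text{const}$, where $m:=\langle\bt,\bt^\star\rangle$ is the \emph{overlap}. The bias $\beta$ affects only the constant. Since $\psi$ is odd, so are $F$ and $p$, and $\bt^\star$ is the minimizer. Put $\nu_j:=\E[y^ju]$. Then $\nu_0=0$. Also $\nu_1=0$, because $p\ge3$ and $\E[\psi(u)u]>0$.

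A random initial point already has a small gradient, so we measure accuracy by the loss. Fix $0<\epsilon<F(0)-F(1)$ and define
\[
K:=\min\{k:f(\bt_k)\le f(\bt^\star)+\epsilon\}=\min\{k:m_k\ge m_\epsilon\},\qquad N:=Kb,
\]
where $m_\epsilon\in(0,1)$ solves $F(m_\epsilon)=F(1)+\epsilon$.

\subsection{Stochastic gradient descent using Armijo line search}
\subsubsection{Algorithms}
The initial point $\bt_0$ is uniform on the sphere. Step $k$ draws a fresh batch $B_k$ of $b$ independent samples, with average loss $f_{B_k}$ and gradient $\bg_k:=\nabla f_{B_k}(\bt_k)$. SGD with learning rates $\eta_k$ is
\begin{align}\label{sgd}
\bt_{k+1}=\frac{\bt_k-\eta_k\bg_k}{\|\bt_k-\eta_k\bg_k\|}.
\end{align}
For $c\in(0,1)$, the Armijo condition is
\begin{align}\label{armijo}
f_{B_k}(\bt_k-\alpha\bg_k)\le f_{B_k}(\bt_k)-c\alpha\|\bg_k\|^2.
\end{align}

\begin{algorithm}[ht]
\caption{SGD using backtracking Armijo line search}\label{alg}
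\begin{algorithmic}
\REQUIRE $c,\delta\in(0,1)$, maximum learning rate $\overline\alpha$, damping factor $\lambda\in(0,1]$, batch size $b$
\FOR{$k=0,1,\ldots$}
\STATE Choose a trial value $\alpha$ by rule (R), (W), or (P), and draw $B_k$
\WHILE{$\alpha>\overline\alpha$ or \eqref{armijo} fails}
\STATE $\alpha\gets\delta\alpha$
\ENDWHILE
\STATE Set $\alpha_k:=\alpha$ and perform \eqref{sgd} with $\eta_k:=\lambda\alpha_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Damping of the accepted step is also used in \cite{vas22}. We consider three rules for the trial value.
\begin{enumerate}
\item[(R)] \emph{Reset} \cite{vas19}: the value $\overline\alpha$.
\item[(W)] \emph{Warm start} \cite{vas19,ti}: the value $\gamma^{b/n}\alpha_{k-1}$, where $\gamma>1$ and $\alpha_{-1}:=\overline\alpha$.
\item[(P)] \emph{Pilot start}: the largest $\alpha\le\overline\alpha$ that satisfies the Armijo condition at $\bt_k$ for an independent batch of size $b$ and its own gradient. This doubles the number of stochastic gradients per step.
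\end{enumerate}
The natural scale of the learning rate is $b/d$. We write $\alpha=sb/d$ and $\overline\alpha=Sb/d$, with $S>0$ fixed.

\subsubsection{Armijo condition in high dimension}
Let $\E_m$ denote expectation when $z=mu+\sqrt{1-m^2}\,\xi$, with $\xi$ standard normal and independent of $(u,y)$. Define
\[
h_s(z,y):=\ell(z,y)-\ell(z+sq,y)-csq^2,\qquad H_m(s):=\E_m h_s.
\]
As $d\to\infty$, condition \eqref{armijo} becomes $\sum_{i\le b}h_s(z_i,y_i)\ge0$, where $z_i=\langle\bt_k,\bx_i\rangle$. The batch-size laws need this test to have a single threshold and to favor useful batches.

\begin{assumption}\label{as:2}
There is $\hat s\in(0,S)$ such that $H_0>0$ on $(0,\hat s)$, $H_0<0$ on $(\hat s,S]$, $H_0'(\hat s)<0$, and $A:=\E_0[h_{\hat s}\,qu]>0$.
\end{assumption}

The next proposition gives sufficient conditions. Its proof is in Appendix \ref{a:prop}.

\begin{proposition}\label{prop}
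Suppose that $\nu_2\neq0$ or $\nu_3<0$. Let $|\beta|$ be sufficiently large, with $\beta\nu_2\ge0$. Then Assumption \ref{as:2} holds for every sufficiently small $c$ and every $S$ that is sufficiently large given $c$.
\end{proposition}

\section{Analysis of SGD using Armijo Line Search}
\subsection{Convergence analysis}
We begin with two limits on what a learning rate can achieve. In both, $\eta_k$ is any real number and may depend on $\bt^\star$, the past, and independent randomness. The proof is in Appendix \ref{a:lower}.

\begin{theorem}[Lower bounds for general learning rates]\label{thm:lower}
Consider \eqref{sgd} with any batch size $b=b(d)$.
\begin{enumerate}
\item[{\em(i)}] If each $\eta_k$ is chosen before $B_k$ is drawn, then $N>d^{p-1-\zeta}$ w.h.p., for every $\zeta>0$.
\item[{\em(ii)}] If $\eta_k$ may also depend on $B_k$, then $\P(K\le j)\le C(j+1)b^{1/(p-1)}/d$ for all $j\ge0$ and all large $d$.
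\end{enumerate}
\end{theorem}

Part (i) covers every schedule, as well as line searches performed entirely on an independent batch. The same-batch search escapes it, even without damping or Assumption \ref{as:2}. The proof of the next theorem is in Appendix \ref{a:one}.

\begin{theorem}[Linear SFO complexity]\label{thm:one}
Suppose that $\nu_j\ne0$ for some $j$. For all $c,\delta\in(0,1)$ and $S>0$, there is a nonempty open set of biases $\beta$ with the following property. Run Algorithm \ref{alg} with $b=1$, $\lambda=1$, and rule {\em(R)}, and lower $S$ to a suitable constant $S'$ after $\lceil C_0d\rceil$ steps, for a suitable constant $C_0$. Then $N\le Cd$ w.h.p.
\end{theorem}

\subsection{Steps needed for $\epsilon$--approximation}
For Algorithm \ref{alg} with a given trial rule, define the number of steps and the SFO complexity per dimension, at the best damping factor, by
\[
\cK(b):=\inf\{t>0:\text{for some }\lambda\in(0,1],\ K\le td\text{ w.h.p.}\},\qquad\cN(b):=b\,\cK(b).
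\]
The following is our main result. Its proof is in Appendices \ref{a:cov} and \ref{a:steps}.

\begin{theorem}[Batch size and number of steps]\label{thm:steps}
Suppose that Assumption \ref{as:2} holds, and let $\kappa=\frac{p-2}{p-1}$.
\begin{enumerate}
\item[{\em(i)}] {\em[Warm start]} Let $\log\gamma/\log\delta$ be irrational and fix $\zeta\in(0,1)$. For all large $n$ and $n^\zeta\le b\le n$,
\begin{align}\label{law}
\cK(b)\asymp\frac1b\left(b^2+\frac{n^2}{b\log(e+n/b^{3/2})}\right)^{\kappa}.
\end{align}
\item[{\em(ii)}] {\em[Pilot start]} For all large $b$, $\cK(b)\asymp b^{-1/(p-1)}$.
\item[{\em(iii)}] {\em[Reset]} If $\hat s\notin\{S\delta^j:j\ge0\}$, then $\cK(b)/b^r\to\infty$ as $b\to\infty$, for every $r$.
\end{enumerate}
\end{theorem}

The irrationality condition holds for the values $\gamma=2$ and $\delta=0.9$ used in \cite{ti}. Part (ii) matches Theorem \ref{thm:lower}(ii). The upper bounds are attained with $\lambda\asymp\varpi^{\kappa}$, where $\varpi$ is given in Table \ref{tab}. Some damping is necessary: inequality \eqref{drift} below shows that $K/d\to\infty$ in probability when $\lambda=1$ and $b$ is large.

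\subsection{Critical batch size minimizing SFO complexity}
The proof of the last theorem is in Appendix \ref{a:crit}.

\begin{theorem}[Critical batch size]\label{thm:crit}
Suppose that Assumption \ref{as:2} holds.
\begin{enumerate}
\item[{\em(i)}] Under rule {\em(W)}, with $\log\gamma/\log\delta$ irrational and $n$ large, every minimizer $b^\star$ of $\cN$ over $\{1,\ldots,n\}$ satisfies
\[
b^\star\asymp n^{2/3},\qquad\cN(b^\star)\asymp n^{4\kappa/3},\qquad\frac{\cK(n)}{\cK(b^\star)}\asymp n^{\frac{p-3}{3(p-1)}}.
\]
\item[{\em(ii)}] Under rule {\em(P)}, $\cN$ attains a finite minimum, and every minimizer is at most $C$.
\end{enumerate}
\end{theorem}

Thus the warm start has an interior critical batch size, as proposed in \cite{ti}, and its order is set by the warm start. For $p\ge5$, the number of steps is not a decreasing function of $b$.

\section{Examples}
Let $\psi(z)=\operatorname{erf}(z/\sqrt2)$. For odd $p$, Gaussian integration by parts gives
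\[
\E[\psi(u)\He_p(u)]=\pi^{-1/2}(-1/2)^{(p-1)/2}(p-2)!!.
\]
For any odd $p\ge3$, the label $y=(-1)^{(p-1)/2}\He_p(u)+\He_{p+1}(u)$ therefore has $F(m)=-am^p$ and $|\nu_2|=2(p+1)!$. The common benchmark $y=-\He_3(u)$ has $F(m)=-am^3$, $\nu_2=0$, and $\nu_3=-324$. Theorem \ref{thm:one} and Proposition \ref{prop} apply to both.

For $p=3$, the number of steps in \eqref{law} falls like $n\,b^{-3/2}$, up to the logarithm, and is of constant order beyond $b^\star$. For $p=5$, it falls like $n^{3/2}b^{-7/4}$ and then rises like $b^{1/2}$.

The moment condition in Theorem \ref{thm:one} holds whenever $y=P(u)$ for a polynomial $P$ that is not even. Indeed, $\nu_j=\int_0^\infty u\,(P(u)^j-P(-u)^j)\varphi(u)\,du$. For odd $j$, the integrand has constant sign beyond a fixed point. That tail grows faster than exponentially in $j$, while the rest grows at most exponentially.

\section{Conclusion}
On single-index problems, the dependence of the Armijo step on its own batch lowers the SFO complexity from $d^{p-1-o(1)}$ to order $d$. The strength of this dependence determines how the number of steps varies with the batch size, and it is controlled by the way the search is initialized. The usual warm start has a critical batch size of order $n^{2/3}$, and a pilot start is optimal among all learning-rate rules. The corresponding laws for finite data sets and for batch sizes comparable to $d$ remain open.

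\appendix
\section{Appendix}
We repeatedly use two facts. First, $|\partial_z\ell|+|\partial_z^2\ell|\le C(1+|y|)$. Second, by the Marcinkiewicz--Zygmund inequality, an average of $b$ centered i.i.d.\ variables with bounded $r$th moment, $r\ge2$, has $L^r$ norm $O(b^{-1/2})$.

\subsection{Proof of Proposition \ref{prop}}\label{a:prop}
All expectations here are $\E_0$, and $\psi,\psi'$ are evaluated at $z$. Let $R:=y-\beta-\psi$, $V:=\E q^2$, and $\Delta_s:=\psi(z+sq)-\psi(z)$. Then
\[
H_0(s)=U(s)-csV,\qquad U(s):=\E[R\Delta_s-\Delta_s^2/2].
\]
Since $\Delta_s$ has the sign of $R$ and $|\Delta_s|\le2$, the integrand is at least $|\Delta_s|(|R|-1)$. On $\{|R|<1\}$ we have $|\Delta_s|\le C\min\{1,s\}$. On $\{|R|\ge2,|z|\le1\}$ we have $|\Delta_s|\ge a\min\{1,s\}$. These constants do not depend on $\beta$. Hence $U(s)\ge a\min\{1,s\}$ for all $s>0$ when $|\beta|$ is large.

As $s\to\infty$, $\Delta_s\to\Delta:=\operatorname{sgn}R-\psi$ almost surely. Put $D:=R\Delta-\Delta^2/2$. Dominated convergence and $z\psi'(z)\to0$ give $U(s)\to\E D>0$ and $sU'(s)\to0$. Thus $U(s)/s$ is bounded away from zero on bounded intervals, has negative derivative for large $s$, and tends to zero. For small $c$, the function $H_0$ therefore has exactly one positive zero $\hat s$, and $H_0'(\hat s)<0$. Take any $S>\hat s$. As $c\to0$, we have $\hat s\to\infty$ and $c\hat s\to\E D/V$, so
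\[
A\to A^\circ:=\E[Dqu]-\frac{\E D}{V}\,\E[q^3u].
\]

It remains to show that $A^\circ>0$. Write $\beta=-\varsigma B$ with $\varsigma=\pm1$ and $B\to\infty$. Replacing $\operatorname{sgn}R$ by $\varsigma$ changes the expectations by $O(B^{-r})$ for every $r$. Since $\nu_0=\nu_1=0$,
\[
\E[Ru\mid z]=0,\qquad\E[R^2u\mid z]=\nu_2,\qquad\E[R^3u\mid z]=\nu_3+3(\varsigma B-\psi)\nu_2.
\]
Because $\psi$ is odd, $\E D=B+O(1)$, $V=B^2\E\psi'^2+O(B)$, and
\[
A^\circ=\varsigma\nu_2\E\psi'-\frac{1+O(1/B)}{B}\,\frac{\E\psi'^3}{\E\psi'^2}\,(\nu_3+3\varsigma B\nu_2)+O(B^{-2}).
\]
If $\nu_2\ne0$, then $\varsigma\nu_2<0$, and $\E\psi'^3\ge\E\psi'\,\E\psi'^2$ shows that $A^\circ$ has a positive limit. If $\nu_2=0$, then $\nu_3<0$ and $BA^\circ$ has a positive limit. \qed

\subsection{Estimates for one step}\label{a:step}
Condition on $\bt_k=\bt$ with overlap $m$, and drop the index $k$. Let $z_i=\langle\bt,\bx_i\rangle$, $u_i=\langle\bt^\star,\bx_i\rangle$, and $q_i=q(z_i,y_i)$. Then $\bg=-\frac1b\sum_iq_i(\bx_i-z_i\bt)$ is orthogonal to $\bt$. Define
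\[
X:=-\langle\bg,\bt^\star\rangle=\frac1b\sum_iq_i(u_i-mz_i),\qquad\Gamma:=\frac bd\|\bg\|^2,\qquad Y:=\frac{\sqrt d\,X}{\|\bg\|}.
\]
The next overlap is
\begin{align}\label{next}
m'=\frac{m+\eta X}{\sqrt{1+\eta^2\|\bg\|^2}}.
\end{align}
By unbiasedness and (A3), for $|m|\le m_\epsilon$,
\begin{align}\label{mu}
\mu:=\E X=-(1-m^2)F'(m)\asymp m^{p-1},\qquad\|X-\mu\|_r\le C_rb^{-1/2}.
\end{align}
We say that $s$ \emph{passes} if \eqref{armijo} holds for $\alpha=sb/d$, and that it \emph{fails} otherwise.

\begin{lemma}\label{lem:mom}
For $|m|\le m_\epsilon$, $b\ge1$, $r\ge1$, and $d\ge d_0(r)$, the following hold.
\begin{enumerate}
\item[{\em(i)}] $\|\Gamma\|_r\le C_r(1+b\mu^2/d)$, $\P(\Gamma\ge a)\ge a$, and $\|Y\|_r\le C_r(1+\sqrt b\,\mu)$.
\item[{\em(ii)}] The probability that some value in $(0,s]$ fails is at most $C_r(bs)^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q:=\frac1b\sum_iq_i^2$. The components of the $\bx_i$ orthogonal to both $\bt$ and $\bt^\star$ are independent of all $(z_i,u_i,y_i)$. Hence
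\begin{align}\label{gamma}
\Gamma=\frac{bX^2}{(1-m^2)d}+\frac{Q\chi^2}{d},
\end{align}
where $\chi^2$ is an independent chi-squared variable with $d-2$ degrees of freedom. We have $q\neq0$ almost surely, so $\E Q\ge a$ by continuity in $m$. The first two claims follow from \eqref{mu}, \eqref{gamma}, and the Paley--Zygmund inequality.

Next, $|Y|\le(\sqrt d/\chi)\cdot\sqrt b\,|X|/\sqrt Q$, and the first factor is independent of the second and bounded in $L^r$. On $\{Q\ge\E Q/2\}$, the second factor is at most $C\sqrt b\,|X|$. The complement has probability $O(b^{-r})$. There, Cauchy--Schwarz bounds the second factor by $(\sum_i(u_i-mz_i)^2)^{1/2}$, whose $L^{2r}$ norm is $O(\sqrt b)$. H\"older's inequality gives the third claim.

(ii) This is the usual backtracking bound \cite{galli,ti}. Every point $\bt-\alpha\bg$ has norm at least one. At such points the Hessian of $f_B$ has norm at most $L_B:=\frac Cb\sum_i(1+|y_i|)(1+\|\bx_i\|^2)$. So every $\alpha\le2(1-c)/L_B$ satisfies \eqref{armijo}. Apply Markov's inequality with $\|L_B/d\|_r\le C_r$.
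\end{proof}

In the rest of this subsection $b$ is fixed and $d\to\infty$.

\paragraph{The Armijo test.} Let $G_{ij}:=\langle\bx_i-z_i\bt,\bx_j-z_j\bt\rangle/d$ and $\bm q:=(q_i)_{i\le b}$, so that $\Gamma=\bm q^\top G\bm q/b$. A value $s$ passes if and only if $W(s)\ge0$, where
\[
W(s):=\frac1b\sum_i\left[\ell(z_i,y_i)-\ell\left(\frac{z_i+s(G\bm q)_i}{\sqrt{1+s^2b\Gamma/d}},\,y_i\right)\right]-cs\Gamma.
\]
We have $G\to I$ in every $L^r$. By the mean value theorem,
\begin{align}\label{Wlim}
\Big\|W-\frac1b\sum_ih_{(\cdot)}(z_i,y_i)\Big\|_{C^1[0,S]}\to0\quad\text{in every }L^r,\text{ uniformly for }|m|\le m_\epsilon.
\end{align}
Couple different overlaps through $z=mu+\sqrt{1-m^2}\,\xi$. Then \eqref{Wlim} remains true when $W$ is computed at overlap $m+o(1)$ and the $z_i$ in the sum at overlap $m$. Under this coupling $X$ changes by $o(1)$ in $L^r$.

\paragraph{From drift to number of steps.} If $s\le S$ is the accepted value, then \eqref{next} gives, in every $L^r$,
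\begin{align}\label{incr}
m'-m=\frac{\lambda b}{d}\Big(sX-\frac\lambda2ms^2\Gamma\Big)+O(d^{-2}).
\end{align}
Divide time into blocks of $T=o(d)$ steps. The \emph{drift} of a block is $d/T$ times its expected change in $m$, given its past. The oscillation of $m$ within a block has $L^2$ norm $O(T/d)$, and the squares of these norms sum to $o(1)$ over $O(d)$ steps. By Doob's inequality, over $O(d)$ steps $m_k$ is w.h.p.\ uniformly within $o(1)$ of the sum of the preceding expected changes. For fixed $m_1<m_2$ and $v,\iota>0$, this has two consequences, w.h.p.\ over $O(d)$ steps.
\begin{enumerate}
\item[(D1)] Suppose that the drift is at least $v$ on $(m_1-\iota,m_2)$. From level $m_1-o(1)$ or above, the overlap reaches $m_2$ within $(m_2-m_1+o(1))d/v$ steps and then stays above $m_2-o(1)$.
\item[(D2)] Suppose that the drift is at most $v$ on $(m_1,m_2)$. Crossing this interval upward takes at least $(m_2-m_1-o(1))d/v$ steps.
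\end{enumerate}

\subsection{Proof of Theorem \ref{thm:lower}}\label{a:lower}
Put $M:=\sqrt d\,m$, $t:=\eta\|\bg\|$, and $\vartheta:=\arctan t$. Then \eqref{next} reads
\begin{align}\label{rot}
M'=M\cos\vartheta+Y\sin\vartheta,\qquad\text{so}\qquad M'^2\le M^2+Y^2.
\end{align}
All moments of $M_0$ are bounded. For $\omega\le m_\epsilon$, let $K_\omega\le K$ be the first step with $|m_k|\ge\omega$.

(ii) Take $\omega:=m_\epsilon b^{-1/(2p-2)}$. Before $K_\omega$, we have $\sqrt b\,\mu\le C$, so $\E Y^2\le C$ by Lemma \ref{lem:mom}. By \eqref{rot}, $\E M_{j\wedge K_\omega}^2\le C(j+1)$. Markov's inequality gives $\P(K_\omega\le j)\le C(j+1)/(d\omega^2)$, as claimed.

(i) We may assume $\zeta<1$. Put $\iota:=\zeta/(2p-2)$, $\omega:=d^{\iota-1/2}$, and $N_0:=\omega^{2-2p}=d^{p-1-\zeta}$. Since $K\ge1$ w.h.p., we may assume $b\le N_0$. Then $D:=\sqrt b\,\omega^{p-1}\le1$, and before $K_\omega$ all moments of $Y$ and $\Gamma$ are bounded.

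Fix an integer $r\ge1$. For $|M|\ge1$, the binomial theorem gives
\[
(M'/M)^{2r}\le1-\sin^2\vartheta+\frac{2r}{M}\,\frac{tY}{(1+t^2)^r}+\frac{C_r}{M^2}(1+Y^{2r})\sin^2\vartheta.
\]
Condition also on $\eta$. Let $t_0:=|\eta|\sqrt{d/b}$ and $t_1:=\min\{t_0,1\}$, so that $|t|=t_0\sqrt\Gamma$. By Lemma \ref{lem:mom},
\[
\E\sin^2\vartheta\ge at_1^2,\qquad\E[(1+Y^{2r})\sin^2\vartheta]\le C_rt_1^2,\qquad\Big|\E\frac{tY}{(1+t^2)^r}\Big|\le C_r(t_1D+t_1^2).
\]
For $t_0>1$, the last bound follows from $\E|Y|\le C$. For $t_0\le1$, it follows from $|t(1+t^2)^{-r}-t|\le r|t|^3$ and $|\E[tY]|=|\eta|\sqrt d\,\mu\le Ct_0D$.

Hence, when $|M|$ exceeds a constant depending on $r$,
\[
\E(M'/M)^{2r}\le1-\frac a2t_1^2+\frac{C_rt_1D}{|M|}\le1+\frac{C_rD^2}{M^2}.
\]
For smaller $|M|$, \eqref{rot} gives $\E M'^{2r}\le C_r$. In both cases, $\E M'^{2r}\le M^{2r}+C_rD^2M^{2r-2}+C_r$.

Sum this inequality up to $j\wedge K_\omega$, where $j:=\lfloor N_0/b\rfloor$. Since $jD^2\le1$ and $M^2\le d^{2\iota}$ before $K_\omega$, Markov's inequality yields
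\[
\P(K_\omega\le j)\le C_rd^{-2\iota}+C_rd^{p-1-2\iota r}.
\]
This tends to zero when $r$ is large enough. \qed

\subsection{Proof of Theorem \ref{thm:one}}\label{a:one}
\emph{Step 1: the limiting search.} The functions $\ell$, $q$, and $h_s$ depend on $(y,\beta)$ only through $t:=y-\beta$. For fixed $s$ and $t$, the map $z\mapsto h_s$ is analytic. As $z\to\infty$, it equals $(1-c+o(1))sq^2>0$, because $q\to0$ and $\partial_z^2\ell\to0$. So its zeros are isolated.

Let $s(z,t)$ be the first of $S,S\delta,S\delta^2,\ldots$ with $h_s\ge0$. For each $t$, almost every $z$ produces no tie in this search. Therefore the functions
\[
J(t):=\int s(z,t)\,q\,\varphi(z)\,dz,\qquad A_1(\beta):=\E[J(y-\beta)u]
\]
are continuous. By \eqref{Wlim} and \eqref{incr}, the one-step drift tends to $A_1(\beta)$ as $(m,1/d)\to(0,0)$.

The function $J$ is odd. The Armijo condition gives $csq^2\le2|t-\psi(z)|$, and $(sq)^2\le S\cdot sq^2$. Hence $|J(t)|\le C\sqrt{1+|t|}$. Since $|\partial_z^2\ell|\le C(1+|t|)$, backtracking gives $s(z,t)\ge a/(1+|t|)$. Hence $J(t)\ge a$ for $t\ge2$.

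\emph{Step 2: $A_1$ is positive somewhere.} Suppose instead that $A_1\le0$ everywhere. Let $j\ge2$ be minimal with $\nu_j\ne0$. For $1\le i\le j$, let $J_i$ be an $i$-fold antiderivative of $J$, and put $P_i(\beta):=\E[J_i(y-\beta)u]$. Then $P_i^{(i)}=(-1)^iA_1$. Taylor's formula and $\nu_0=\dots=\nu_{i-1}=0$ give
\begin{align}\label{taylor}
P_i(\beta)=\frac1{(i-1)!}\,\E\Big[uy^i\int_0^1J(xy-\beta)(1-x)^{i-1}dx\Big]=O\big(\sqrt{1+|\beta|}\big).
\end{align}
Thus $P_2$ is concave with sublinear growth, so it is constant and $A_1\equiv0$. Then $P_j$ is a polynomial with sublinear growth, so it is constant too.

For $R\ge2$, let $\bar J_R:=\frac1R\int_R^{2R}J\ge a$. Shifting the interval of integration by at most $|y|$ changes this mean by $O((1+|y|)^{3/2}R^{-1/2})$. By \eqref{taylor}, the means of $P_j$ over $[-2R,-R]$ and $[R,2R]$ are therefore $\nu_j\bar J_R/j!+o(1)$ and $-\nu_j\bar J_R/j!+o(1)$ as $R\to\infty$. They cannot be equal. This contradiction shows that the open set $\{\beta:A_1(\beta)>0\}$ is nonempty.

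\emph{Step 3: the two stages.} Fix $\beta$ in this set. For some $\rho\in(0,m_\epsilon)$ and all large $d$, the drift is at least $A_1/2$ on $(-\rho,\rho)$. By (D1), the overlap is w.h.p.\ at least $\rho-o(1)$ after $\lceil3\rho d/A_1\rceil$ steps.

Now lower $S$ to $S'$. Lemma \ref{lem:mom}(ii) gives $\P(s\ne S')\le CS'^2$. By \eqref{incr} and Cauchy--Schwarz, the drift is at least $S'(\mu-CS')-o(1)$. For small $S'$, this exceeds a positive constant on $(\rho/2,m_\epsilon)$. Another application of (D1) gives $K\le Cd$ w.h.p. \qed

\subsection{The covariance created by backtracking}\label{a:cov}
In this subsection and the next, $b$ is large and $d\ge d_0(b,n)$. We write $O(b^{-\infty})$ for a term that is $O(b^{-r})$ for every $r$, and $o_b(1)$ for a term that tends to zero as $b\to\infty$. All estimates are uniform in $m$. They apply to any step whose overlap is within $d^{-1/2}$ of $m$.

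The function $\frac1b\sum_ih_s(z_i,y_i)-H_m(s)$ and its first two derivatives in $s$ have $L^r$ norms $O(b^{-1/2})$ at each $s\le S$. Integrating the derivatives shows that its $C^1[0,S]$ norm obeys the same bound. By \eqref{Wlim}, for $|m|\le m_\epsilon$,
\begin{align}\label{good}
\E\|W-H_m\|_{C^1}\le Cb^{-1/2},\qquad\P(\cG)=1-O(b^{-\infty}),\quad\text{where }\cG:=\{\|W-H_m\|_{C^1}\le b^{-2/5}\}.
\end{align}
We have $W(0)=0$ and $H_m'(0)=(1-c)\E_mq^2\ge a$. So there is a constant $\underline s\in(0,S]$ such that every $s\le\underline s$ passes on $\cG$.

The map $m\mapsto H_m$ is continuous in $C^1[0,S]$. By Assumption \ref{as:2}, we can choose $\rho\in(0,m_\epsilon)$ such that the following hold for $|m|\le\rho$. The function $H_m$ has the same sign pattern as $H_0$, with a simple zero $\hat s(m)$, and
\[
A_m:=\Cov_m\big(h_{\hat s(m)},\,q\,(u-mz)\big)\ge A/2.
\]
In particular, the standard deviation $v_m$ of $h_{\hat s(m)}$ is bounded below. Define the standardized position
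\[
w(s):=\sqrt b\,\frac{\hat s(m)\,|H_m'(\hat s(m))|}{v_m}\,\log\frac{s}{\hat s(m)}.
\]
On $\cG$, a value $s\le S$ passes if $w(s)<-b^{1/8}$ and fails if $w(s)>b^{1/8}$, because $b^{-3/8}\gg b^{-2/5}$.

We need the central limit theorem in Wasserstein distance \cite[Theorem 1]{bonis}. Let $\bm\xi_1,\ldots,\bm\xi_b$ be centered i.i.d.\ vectors in $\mathbb{R}^2$ with identity covariance, and let $r\ge2$. Then $b^{-1/2}\sum_i\bm\xi_i$ can be coupled with a standard Gaussian vector at $L^r$ distance at most $Cb^{-1/2}$, where $C$ depends only on $r$ and an upper bound on $\E\|\bm\xi_1\|^{r+2}$.

\begin{lemma}\label{lem:cov}
Let $|m|\le\rho$.
\begin{enumerate}
\item[{\em(i)}] For each $s\in(0,S]$, $\P(s\text{ fails})=(1+o_b(1))\,\Phi(w(s))+O(b^{-\infty})$.
\item[{\em(ii)}] Start the search at $\alpha=\sigma b/d$, where $\sigma$ is fixed before the batch is drawn. Let $s^\circ$ be the point of $\sigma\delta^{\mathbb{Z}}$ nearest to $\hat s(m)$ on the logarithmic scale. Then the accepted value $s$ satisfies
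\[
\Cov(s,X)=(a_m+o_b(1))\,\bm1\{\sigma\ge s^\circ\}\,\frac{\varphi(w(s^\circ))}{\sqrt b}+O(b^{-\infty}),
\]
where $a_m:=(1-\delta)\hat s(m)A_m/v_m\asymp1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$ and write $w=w(s)$. If $|w|>b^{1/8}$, part (i) follows from \eqref{good}. So let $|w|\le b^{1/8}$.

Let $\xi_i'$ be independent standard normal variables, with average $\bar\xi'$. The vectors $(h_s(z_i,y_i),\ q_i(u_i-mz_i)+\xi_i')$ have bounded moments and uniformly nonsingular covariance. Whiten them and apply the theorem above. If $v$ denotes the standard deviation of $h_s$, Taylor expansion gives
\[
\sqrt b\,H_m(s)/v=-w+O(w^2/\sqrt b)=-w+O(b^{-1/4}).
\]
For each $r$, we thus obtain a centered Gaussian pair $(Z,Z')$, with $Z$ standard and $\E[ZZ']=A_m/v_m+o_b(1)$, such that
\[
|\sqrt b\,W(s)/v-(Z-w)|\le Cb^{-1/4},\qquad|\sqrt b\,(X-\E X+\bar\xi')-Z'|\le b^{-1/4}
\]
outside an event of probability $O(b^{-r})$.

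Outside that event, $\{W(s)<0\}$ and $\{Z<w\}$ differ only on $\{|Z-w|\le Cb^{-1/4}\}$. This set has probability $O(b^{-1/4}\varphi(w))$. Since $\varphi(w)\le C(1+|w|)\Phi(w)$, part (i) follows.

On the same set, $\E[|Z'|\mid Z]\le Cb^{1/8}$. Moreover, $\E[Z'\bm1\{Z<w\}]=-\E[ZZ']\varphi(w)$, and $\bar\xi'$ is independent of the batch. For $w\le0$, replacing $\sqrt b(X-\E X+\bar\xi')$ by $Z'$ costs $O(b^{-1/4}\Phi(w))=O(b^{-1/4}\varphi(w))$. For $w>0$, the same bound follows by passing to complementary events, since both variables are centered. As $r$ is arbitrary,
\begin{align}\label{tail}
\E[(X-\E X)\bm1\{s\text{ fails}\}]=-\Big(\frac{A_m}{v_m}+o_b(1)\Big)\frac{\varphi(w)}{\sqrt b}+O(b^{-\infty}).
\end{align}

For part (ii), every point of $\sigma\delta^{\mathbb Z}$ other than $s^\circ$ has $|w|\ge a\sqrt b$. If $\sigma<s^\circ$ or $|w(s^\circ)|>b^{1/8}$, the accepted value is therefore constant on $\cG$, and both sides of the claim are $O(b^{-\infty})$. Otherwise, on $\cG$ it equals $s^\circ-(1-\delta)s^\circ\bm1\{s^\circ\text{ fails}\}$, and \eqref{tail} gives the claim.
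\end{proof}

\subsection{Proof of Theorem \ref{thm:steps}}\label{a:steps}
Let $\sigma_k$ and $s_k$ be the trial and accepted values at step $k$, in units of $b/d$. Use blocks of $T:=\lfloor d^{1/4}\rfloor$ steps. Condition on the past of a block that starts at step $k_0$ with overlap $|m|\le m_\epsilon$. Write $\avg$ for the average over its steps.

By \eqref{incr}, the overlap stays within $d^{-1/2}$ of $m$ during the block. By Lemma \ref{lem:mom}(ii), all trial values in the first $O(d)$ steps are at least $d^{-2}$. Both statements fail with probability $O(d^{-r})$ for every $r$. We discard these events, which changes the drifts by $o(1)$.

\emph{Step 1: two properties of the warm start.} Put $\gamma_b:=\gamma^{b/n}$. Under (W), $\sigma_k$ and $s_k$ lie in the deterministic lattice $S\gamma_b^{k+1}\delta^{\mathbb Z}$. Let $\sigma\le S$ be a point of this lattice, and let $k-k_0\ge\sqrt T$. Then $\sigma_{k_0}\ge d^{-2}\ge\sigma\gamma_b^{-(k-k_0)}$ for large $d$. The search cannot move from at or above a passing lattice point in $(0,S]$ to below it. By induction,
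\begin{align}\label{track}
\P(\sigma_k<\sigma)\le\sum_{i=1}^{k-k_0}\P(\sigma\gamma_b^{-i}\text{ fails at step }k-i).
\end{align}
The same bound holds for $\P(s_k<\sigma)$ if the term $i=0$ is added.

Suppose that $b\ge n^\zeta$. By Lemma \ref{lem:mom}(ii), the terms with $i>n$ sum to $O(n\gamma^{-b})=O(b^{-\infty})$. There are at most $b^{1/\zeta}$ other terms, so errors of size $O(b^{-\infty})$ in them also sum to $O(b^{-\infty})$.

The second property is a count. The trial value is multiplied by $\gamma_b$ at every step, and by a further factor of at most $\delta$ whenever the search backtracks. It stays in $[d^{-2},\gamma S]$. Hence
\begin{align}\label{count}
\avg\P(s_k\ne\sigma_k)\le\frac{\log\gamma_b}{\log(1/\delta)}+O\Big(\frac{\log d}{T}\Big)\le\frac{Cb}{n}.
\end{align}

\emph{Step 2: the accepted value is of order one.} Under all three rules, $s_k\ge\delta\underline s$ with probability $1-o_b(1)$. For (R) and (P), this follows from \eqref{good}. For (W) and $k-k_0\ge\sqrt T$, apply \eqref{track} to the lattice point in $(\delta\underline s,\underline s]$. Together with Lemma \ref{lem:mom}(i), this gives
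\begin{align}\label{size}
\avg\E s_k\asymp1,\qquad\avg\E[s_k^2\Gamma_k]\asymp1.
\end{align}

\emph{Step 3: the average covariance.} Let $|m|\le\rho$, and put $\mathcal C:=\avg\E[\Cov(s_k,X_k\mid\bt_k,\sigma_k)]$. We claim that
\begin{align}\label{covs}
\text{(R): }\mathcal C=O(b^{-\infty}),\qquad\text{(P): }\mathcal C\asymp b^{-1/2},\qquad\text{(W): }\mathcal C\asymp\frac1b\min\Big\{1,\tau\sqrt{\log(e+1/\tau)}\Big\},
\end{align}
where $\tau:=w(\gamma_bs)-w(s)\asymp b^{3/2}/n$ does not depend on $s$.

Under (R), shrink $\rho$ so that $\hat s(m)$ stays away from $S\delta^{\mathbb Z}$. Then $|w(s^\circ)|\ge a\sqrt b$, and Lemma \ref{lem:cov}(ii) applies.

Under (P), the trial value is a zero of the pilot batch's function $W$ whenever $\cG$ holds for that batch. By \eqref{good}, with probability at least $1/2$ we have $|w(\sigma_k)|\le C$, and then $s^\circ=\sigma_k$. Lemma \ref{lem:cov}(ii) again gives the claim.

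Under (W), let $s_k^\circ$ be the lattice point nearest to $\hat s(m)$ at step $k$. Put $w_k:=w(s_k^\circ)$ and $\pi_k:=\P(\sigma_k\ge s_k^\circ)$. The sequence $\log s_k^\circ$ modulo $\log(1/\delta)$ is an irrational rotation. Its discrepancy therefore tends to zero as $T\to\infty$, uniformly in the starting point. So the $w_k$ are asymptotically equidistributed on a centered interval of length $\asymp\sqrt b$. By Lemma \ref{lem:cov}(ii), it suffices to prove that
\begin{align}\label{record}
I:=\sqrt b\,\avg\pi_k\varphi(w_k)\asymp\min\Big\{1,\tau\sqrt{\log(e+1/\tau)}\Big\}.
\end{align}
The errors $O(b^{-\infty})$ are negligible here because $\tau\ge ab^{-1/\zeta}$. The quantity $I$ is essentially the record rate of Gaussian variables with a linear trend \cite{br,fwk}. We estimate it directly.

For the upper bound, equidistribution and $\pi_k\le1$ give $I\le C$. Now let $R:=\sqrt{2\log(e+1/\tau)}$, which is at most $b^{1/8}$. The steps with $|w_k|>R$ contribute at most $Ce^{-R^2/2}\le C\tau$ to $I$. At the other steps, $\varphi(w_k)\le CR\,\Phi(w_k)$. If $\sigma_k\ge s_k^\circ$, the value $s_k^\circ$ fails, and $\cG$ holds, then the search backtracks. By Lemma \ref{lem:cov}(i) and \eqref{count}, these steps therefore contribute at most $CR\sqrt b\cdot b/n\le CR\tau$.

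For the lower bound, let $R$ instead be the smallest number in $[1,\infty)$ with $\varphi(R)/R^2\le\tau/8$. If $w_k\le-R$ and $k-k_0\ge\sqrt T$, then \eqref{track} and Lemma \ref{lem:cov}(i) give
\[
1-\pi_k\le2\sum_{i\ge1}\Phi(-R-i\tau)+O(b^{-\infty})\le\frac2\tau\int_{-\infty}^{-R}\Phi+O(b^{-\infty})\le\frac{2\varphi(R)}{\tau R^2}+O(b^{-\infty})\le\frac12.
\]
By equidistribution, $I\ge a\Phi(-R)\ge a\varphi(R)/R$. If $R=1$, this is a positive constant. If $R>1$, it equals $a\tau R/8$, and $R\asymp\sqrt{\log(e+1/\tau)}$. This proves \eqref{record}, and hence \eqref{covs}.

\emph{Step 4: the number of steps.} Under (W) and (P), let $\varpi$ be the order of $\mathcal C$ in \eqref{covs}, evaluated at $\tau=b^{3/2}/n$. We have $\avg\E[s_kX_k]=\mu\avg\E s_k+\mathcal C+o(1)$. By \eqref{mu} and \eqref{size}, this is of order $m^{p-1}+\varpi$ for $|m|\le\rho$. The same holds for $\rho\le m\le m_\epsilon$, because there $\mu\ge a$ and $|\mathcal C|\le Cb^{-1/2}$. By \eqref{incr}, the drift $\mathcal D$ of the block satisfies
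\begin{align}\label{drift}
\begin{aligned}
\mathcal D&\ge\lambda b\,[a(m^{p-1}+\varpi)-C\lambda\max\{m,0\}]&&\text{for }-\rho\le m\le m_\epsilon,\\
\mathcal D&\le\lambda b\,[C(m^{p-1}+\varpi)-a\lambda m]&&\text{for }0\le m\le m_\epsilon.
\end{aligned}
\end{align}
Put $\omega:=\varpi^{1/(p-1)}$, so that $2\omega<\rho$ for large $b$. On $(\omega,2\omega)$, for every $\lambda$,
\[
\mathcal D\le b\,(C\lambda\omega^{p-1}-a\lambda^2\omega)\le Cb\,\omega^{2p-3}.
\]
By (D2), $\cN(b)\ge a\omega^{4-2p}=a\varpi^{-2\kappa}$.

Conversely, take $\lambda=\lambda_0\omega^{p-2}$ with a small constant $\lambda_0$. Since $\omega^{p-2}m\le\omega^{p-1}+m^{p-1}$, we get $\mathcal D\ge a\lambda b(m^{p-1}+\omega^{p-1})$ on $[-\rho,m_\epsilon]$. Apply (D1) to $[0,\omega]$ and then to the intervals $[2^j\omega,2^{j+1}\omega]$, truncated at $m_\epsilon$. This gives
\[
\cN(b)\le\frac C\lambda\sum_{j\ge0}(2^j\omega)^{2-p}\le C\varpi^{-2\kappa}.
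\]
So $\cN(b)\asymp\varpi^{-2\kappa}$, which is \eqref{master}. Under (W),
\[
\varpi^{-2}\asymp b^2+\frac{n^2}{b\log(e+n/b^{3/2})},
\]
and under (P), $\varpi^{-2}=b$. This proves (i) and (ii). Under (R), the second line of \eqref{drift} holds with $\varpi=b^{-r}$ for every $r$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:crit}}\label{a:crit}
(i) Let $\zeta:=1/24$. We first exclude $b<n^\zeta$. The inequalities \eqref{track} and \eqref{count} hold for every $b\le n$. Conditionally on $\bt_k$ and $\sigma_k$, we have $\Cov(s_k,X_k)=\E[(s_k-\sigma_k)(X_k-\E X_k)]$. H\"older's inequality, Jensen's inequality, and \eqref{count} therefore give
\[
|\mathcal C|\le C(b/n)^{1-\zeta}\le C\varpi,\qquad\varpi:=n^{-1+2\zeta}.
\]
Next, apply \eqref{track} to the lattice point in $(\delta n^{-2\zeta},n^{-2\zeta}]$. By Lemma \ref{lem:mom}(ii), for $k-k_0\ge\sqrt T$,
\[
\P(s_k\le\delta n^{-2\zeta})\le C_r\sum_{i\ge0}(n^{-\zeta}\gamma_b^{-i})^r\le C_rn^{1-\zeta r}.
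\]
With Lemma \ref{lem:mom}(i), this shows that $\avg\E[s_k^2\Gamma_k]\ge an^{-4\zeta}$ for large $n$. So the second line of \eqref{drift} holds with $a$ replaced by $an^{-4\zeta}$. The argument using (D2), together with $\kappa\ge1/2$, yields
\[
\cN(b)\ge an^{-4\zeta}\varpi^{-2\kappa}\ge an^{(2-12\zeta)\kappa}=an^{3\kappa/2}.
\]

For $n^\zeta\le b\le n$, write $b=tn^{2/3}$. By \eqref{law},
\[
\cN(b)\asymp n^{4\kappa/3}\Big(t^2+\frac{1}{t\log(e+t^{-3/2})}\Big)^\kappa.
\]
The last factor is of order one for $t\asymp1$ and tends to infinity as $t\to0$ or $t\to\infty$. Since $3/2>4/3$, every minimizer has $b^\star\asymp n^{2/3}$ and $\cN(b^\star)\asymp n^{4\kappa/3}$. Finally, \eqref{law} gives $\cK(n)/\cK(b^\star)\asymp n^{(2\kappa-1)/3}$, and $2\kappa-1=(p-3)/(p-1)$.

(ii) By Theorem \ref{thm:steps}(ii), $\cN(b)\asymp b^\kappa$ for all large $b$. Hence $\cN$ is finite at some fixed batch size and tends to infinity, which proves the claim. \qed

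\end{document}
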